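\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\weight}{\mathsf{weight}}
\newcommand{\rawweight}{\mathsf{weight}_{\mathrm{raw}}}

\title{Disparate Impacts of Instance-Level Label Noise:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{liu2021}, a lower bound on the importance weight $\tau_l$ of an instance seen $l$ times in $n$ samples. The bound quantifies the disparate impacts of memorizing noisy labels. The published argument estimates the numerator and denominator of $\tau_l$ separately and then imports a Bernstein-type concentration lemma. We check the sign of one integral instead. Our proof uses no concentration inequality, keeps the original constant and frequency interval, and covers every $l\le n$. It also shows that the hypothesis on the largest prior frequency can be dropped, and that the rate $l^2/n^2$ improves to the optimal $l/n$.
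\end{abstract}

\section{Introduction}

A model that fits all of its training labels also fits the wrong ones, and the resulting harm depends on how common the mislabeled instance is. In the long-tail model of \citet{feldman2020}, an instance that occurs $l$ times among $n$ samples is assigned an importance weight $\tau_l$. The main bound of \citet[Theorem~4]{liu2021} states that $\tau_l$ is at least of order $l^2/n^2$ times the mass of the frequencies near $l/n$. Liu's disparate impact theorem (Theorem~6 there, stated informally as Theorem~1) is this bound multiplied by the empirical noise rate.

We reprove the bound from one observation. The quantity $\tau_l$ is a weighted average of frequencies, and only frequencies below $t$ can pull an average below $t$. It therefore suffices to compare those frequencies with the ones near $l/n$.

Our contributions, with pointers, are as follows.
\begin{itemize}
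\item We prove Liu's bound, with its stated constants, for all $l$, all priors, all $n\ge150$ and all domains of size at least $3$ (Theorem~\ref{thm:main}). The disparate impact theorem follows (Theorem~\ref{thm:impact}).
\item The same argument gives the rate $l/n$, which is optimal (Corollary~\ref{cor:linear}).
\item The mass in Liu's statement can also be read as that of the prior before normalization. We prove that version too, adding only Chebyshev's inequality (Theorem~\ref{thm:raw}).
\end{itemize}
The Appendix contains complete proofs, which rely on no result from the works cited.

\subsection{Related works}

\citet{feldman2020} introduced the model and bounded $\tau_1$ from below. The formula for $\tau_l$ has the posterior-mean form found in \citet{good1953}. The closest work is \citet{liu2021}, which contains the only earlier argument for Theorem~\ref{thm:main} that we know of. It treats $n\gg l$ in four steps: it maximizes the integrand of the denominator, restricts the numerator to a short interval, applies Bernoulli's inequality, and changes the interval by a concentration lemma of Feldman. The last step is invalid as written (Appendix~\ref{app:discussion}), so our proof also closes a gap.

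\textbf{Borrowed ideas.} Absorbing one power of the frequency into the measure, and locating the mode of what remains, are both in Liu's proof. Bounding a posterior mean through the sign of an integral is the standard linearization of robust Bayesian analysis \citep{derobertis1981,lavine1991}. Lemma~\ref{lem:copy} uses the familiar device of resampling one coordinate.

\textbf{Relation to excess risk.} \citet{assylbekov2026} show that Feldman's Theorem~2.3, which converts the weights $\tau_l$ into a bound on excess population risk, fails in general. Liu's Theorems~4 and~6 concern $\tau_l$ and an error measure defined through it, so they do not depend on that conversion. We neither use nor claim it.

\subsection{Overview of the main results}

\begin{theorem}[\textbf{Disparate Impacts, Informal}]
Suppose that $x$ occurs $l\ge2$ times among $n$ samples and that its noisy labels are memorized. Then its individual excessive generalization error is
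\[
\Omega\left(\frac{l^2}{n^2}\cdot(\text{mass of frequencies near } l/n)\cdot(\text{fraction of wrong labels at } x)\right),
\]
and this remains true with $l/n$ in place of $l^2/n^2$.
\end{theorem}

For $l\le n/2$, which includes the range treated in Liu's proof, the whole argument is a sign test (Lemma~\ref{lem:sign}) and one comparison between two values of a polynomial. To reach $l>n/2$ we apply the same test to the interval $[1/3,1/2]$.

\section{Formulation}

We keep the notation of \citet{liu2021}. Let $X$ be a set of $N$ instances and $Y$ a finite set of labels. The prior is a list $\pi=(\pi_1,\dots,\pi_N)$ of positive numbers with sum $1$ and largest entry $\pi_{\max}$. Independently for each $x\in X$, let $p_x$ be a uniformly chosen entry of the list, and put
\[
D(x):=\frac{p_x}{\sum_{z\in X}p_z}.
\]
The law of $D(x)$ does not depend on $x$ and is written $\bar\pi^N$. The dataset $S$ consists of $n$ independent draws from $D$ with their true labels. The set of instances occurring exactly $l$ times in $S$ is $X_{S=l}$.

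\subsection{Noisy labels}

The learning algorithm $\A$ receives a dataset $S'$ in which each true label $y$ is replaced by a noisy label $\tilde y$. For $x\in X_{S=l}$, let $\tilde\p[\tilde y=k|x]$ be the fraction of its $l$ noisy labels that equal $k$. We need no assumption on how the noise arises.

\begin{definition}[\citealp{liu2021}]\label{def:mem}
The model $h$ \emph{memorizes the noisy labels} of $x$ when $\p_{h\sim\A(S')}[h(x)=k]=\tilde\p[\tilde y=k|x]$ for all $k\in Y$.
\end{definition}

\section{Impacts of Memorizing Noisy Labels}

\subsection{Generalization error}

The importance weight is
\[
\tau_l:=\frac{\E_{\alpha\sim\bar\pi^N}[\alpha^{l+1}(1-\alpha)^{n-l}]}{\E_{\alpha\sim\bar\pi^N}[\alpha^{l}(1-\alpha)^{n-l}]}.
\]
For $x\in X_{S=l}$ with true label $y$, Liu defines the \emph{individual excessive generalization error} as
\[
\err^+_l(x):=\tau_l\cdot\p_{h\sim\A(S')}[h(x)\ne y].
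\]
The mass of a set $B$ of frequencies is defined there by
\[
\weight(\pi,B):=\E\Bigl[\sum_{x\in X}D(x)\,\ind(D(x)\in B)\Bigr].
\]
We abbreviate it to $\mu(B)$. Since $\sum_xD(x)=1$, $\mu$ is a probability measure on $[0,1]$.

\subsection{Importance of an $l$-appearance instance}

The following is Theorem~4 of \citet{liu2021}, with ``sufficiently large'' made explicit and the hypothesis $\pi_{\max}\le1/20$ removed.

\begin{theorem}\label{thm:main}
Let $n\ge150$ and $N\ge3$. For every prior $\pi$ and every $1\le l\le n$,
\begin{equation}\label{eq:main}
\tau_l\ \ge\ 0.4\cdot\frac{l(l-1)}{n(n-1)}\cdot\weight(\pi,I),
\qquad\text{where } I:=\left[\frac23\,\frac{l-1}{n-1},\ \frac43\,\frac ln\right].
\end{equation}
\end{theorem}

The case $l=1$ is trivial. For $l\ge2$ put
\[
q:=\frac{l-1}{n-1},\qquad r:=\frac ln,\qquad g(\alpha):=\alpha^{l-1}(1-\alpha)^{n-l}.
\]
Then $q\le r\le2q$, and $g$ increases on $[0,q]$ and decreases on $[q,1]$. Since $\mu(d\alpha)=N\alpha\,\bar\pi^N(d\alpha)$,
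\begin{equation}\label{eq:sign}
\tau_l-t=\frac{\int(\alpha-t)\,g(\alpha)\,d\mu}{\int g(\alpha)\,d\mu}\qquad\text{for every } t.
\end{equation}
Only the sign of the numerator matters, and we test it as follows.

\begin{lemma}[Sign test]\label{lem:sign}
Let $J=[a,b]\subseteq[0,1]$ and $0\le t\le a\le q$. Then $\tau_l\ge t$ provided that
\begin{equation}\label{eq:test}
(a-t)\,\mu(J)\min\{g(a),g(b)\}\ \ge\ t\,(1-\mu(J))\,g(t).
\end{equation}
In particular, $\tau_l\ge t$ whenever $t\le a\,\mu(J)$ and $g(t)\le g(b)$.
\end{lemma}

For $l\le n/2$ we take $J=I$. For larger $l$ the interval $I$ may contain $1$, where $g$ vanishes unless $l=n$. We then use the fact that mass near $1$ forces mass near $1/2$, because a dominant entry of $\pi$ can be drawn twice.

\begin{lemma}\label{lem:copy}
If $N\ge3$, then $\mu\bigl((\tfrac12,1]\bigr)\le3\,\mu\bigl([\tfrac13,\tfrac12]\bigr)$.
\end{lemma}

A different choice of $t$ in the proof of Theorem~\ref{thm:main} improves the rate.

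\begin{corollary}\label{cor:linear}
For $n\ge150$, $N\ge3$ and $2\le l\le n$, we have $\tau_l\ge\frac{l}{61n}\cdot\weight(\pi,I)$.
\end{corollary}

This is optimal up to the constant: the uniform prior with $N=n/l$ has $\tau_l=l/n$ and $\weight(\pi,I)=1$.

Liu defines $\weight(\pi,\cdot)$ after normalization, as we did. The appendix of that paper, however, distinguishes $\weight(\pi,\cdot)$ from $\weight(\bar\pi^N,\cdot)$, which suggests a second reading:
\[
\rawweight(\pi,B):=\sum_{j=1}^N\pi_j\,\ind(\pi_j\in B).
\]
The theorem also holds in this reading, under Liu's hypothesis on $\pi_{\max}$. Its proof needs neither Lemma~\ref{lem:copy} nor a split into cases.

\begin{theorem}\label{thm:raw}
Let $n\ge150$ and $\pi_{\max}\le1/20$. For every $1\le l\le n$, inequality \eqref{eq:main} holds with $\rawweight$ in place of $\weight$.
\end{theorem}

\subsection{Impacts of memorization}

We now obtain Theorem~6 of \citet{liu2021} with an explicit constant.

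\begin{theorem}\label{thm:impact}
Let $n\ge150$, $N\ge3$ and $l\ge2$. If $x\in X_{S=l}$ has true label $y$ and $h$ memorizes its noisy labels, then
\[
\err_l^+(x)\ \ge\ \frac{l^2}{5n^2}\cdot\weight(\pi,I)\cdot\sum_{k\ne y}\tilde\p[\tilde y=k|x].
\]
The factor $l^2/(5n^2)$ may be replaced by $l/(61n)$. If $\pi_{\max}\le1/20$, the displayed bound also holds with $\rawweight$.
\end{theorem}

The restriction $l\ge2$ is implicit in Liu's statement, which is derived from \eqref{eq:main}, and it is necessary. For $l=1$, the uniform prior with $N\ge n$ has $\weight(\pi,I)=1$, while $\tau_1=1/N$ can be arbitrarily small.

\section{Takeaways and Conclusion}

We derived the disparate impact bound from the sign of a single integral.

\textbf{Instances with $l\le n/2$.} The proof of Theorem~\ref{thm:main} uses only that $\mu$ is a probability measure. In this range the bound comes from the shape of the binomial likelihood, and the way the frequencies are generated plays no role.

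\textbf{Instances with $l>n/2$.} One feature of the model enters: each draw from $\pi$ repeats a given earlier draw with probability at least $1/N$.

Liu's separate results on the treatments of noise (loss correction, label smoothing and peer loss) are outside the scope of this paper.

\appendix
\section*{Appendix}

Section~\ref{app:proofs} gives the proofs. Section~\ref{app:discussion} compares them with the published argument.

\section{Proofs}\label{app:proofs}

\subsection*{Proof for Lemma~\ref{lem:sign}}

\begin{proof}
On $J$, unimodality gives $(\alpha-t)g(\alpha)\ge(a-t)\min\{g(a),g(b)\}$. Off $J$ we have $(\alpha-t)g(\alpha)\ge-t\,g(t)$, because the left side is negative only for $\alpha<t$, where $g(\alpha)\le g(t)$. So \eqref{eq:test} makes the numerator in \eqref{eq:sign} nonnegative.

For the last claim, note that $g(a)\ge g(t)$, and that $t\le a\,\mu(J)$ is the same as $(a-t)\mu(J)\ge t(1-\mu(J))$.
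\end{proof}

\subsection*{Proof for Lemma~\ref{lem:copy}}

\begin{proof}
Fix $x$. For $z\ne x$, let $R_z:=\sum_{z'\ne x,z}p_{z'}$ and let $E_z$ be the event $\{p_z=p_x>R_z\}$. These $N-1$ events are disjoint, and on $E_z$ we have $D(x)=p_x/(2p_x+R_z)\in[\frac13,\frac12]$. Given all the other draws, $p_z=p_x$ has probability at least $1/N$. Hence
\[
\E[D(x)\ind(E_z)]\ \ge\ \frac1N\,\E\left[\frac{p_x}{2p_x+R_z}\,\ind(p_x>R_z)\right]\ \ge\ \frac1{2N}\,\E\bigl[D(x)\,\ind(D(x)>\tfrac12)\bigr].
\]
The second step holds because $p_x/(2p_x+R_z)\ge D(x)/2$, and $D(x)>\frac12$ implies $p_x>R_z$. Sum over $z\ne x$ and then over $x$, and use $\frac{N-1}{2N}\ge\frac13$.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:main}}

\begin{proof}
Let $l\ge2$ and $w:=\mu(I)$. We must show that $\tau_l\ge0.4\,qrw$.

\medskip\noindent\textbf{Case $l\le n/2$.}
Take $J=I$, so that $a=2q/3$ and $b=4r/3$, and take $t=0.4\,qrw$. Since $t\le aw$, Lemma~\ref{lem:sign} requires only $g(t)\le g(b)$.

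The convex function $9^{-r}$ lies below its chord $1-4r/3$ on $[0,\frac12]$. Thus $(1-b)^{n-l}\ge K^{-l}$, where $K:=9^{1-r}\le9$. Also $t/b\le0.3q$, and $0.3qK\le2.7r/9^r\le\frac12$ because $9^r\ge e^{2r}\ge2er$. Therefore
\begin{equation}\label{eq:ratio}
\frac{g(t)}{g(b)}\ \le\ \Bigl(\frac tb\Bigr)^{l-1}K^l\ \le\ 0.3qK^2\,(0.3qK)^{l-2}\ \le\ \frac{24.3}{n-1}\cdot\frac{l-1}{2^{l-2}}\ \le\ 1.
\end{equation}

\medskip\noindent\textbf{Case $l>n/2$.}
Now $l-1\ge n-l$, so $q\ge\frac12$. Take $J=[\frac13,\frac12]$ and the larger target $t=0.4\,qw$.

The left endpoint of $I$ is at least $\frac13$, so Lemma~\ref{lem:copy} gives $w\le4\mu(J)$, and hence $t\le1.6\,\mu(J)$. The lemma also gives $\mu((\frac12,1])\le\frac34$. Either $q\le\frac34$, or $I$ lies strictly above $\frac12$ and then $w\le\frac34$. In both cases $t\le0.3$.

Since $g$ increases on $[0,\frac12]$, we have $g(t)\le g(0.3)$ and $g(\frac13)\le g(\frac12)$. Using $l-1\ge75$ and $\ln\frac{200}{189}\ge\frac{11}{200}$,
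\[
\frac{g(1/3)}{g(0.3)}=\Bigl(\frac{10}9\Bigr)^{l-1}\Bigl(\frac{20}{21}\Bigr)^{n-l}\ \ge\ \Bigl(\frac{200}{189}\Bigr)^{l-1}\ \ge\ e^4\ >\ 48.
\]
The left side of \eqref{eq:test} is therefore at least $\frac1{30}\,\mu(J)\cdot48\,g(t)=1.6\,\mu(J)\,g(t)\ge t\,g(t)$. Lemma~\ref{lem:sign} gives $\tau_l\ge0.4\,qw\ge0.4\,qrw$.
\end{proof}

\subsection*{Proof for Corollary~\ref{cor:linear}}

\begin{proof}
For $l>n/2$ we have just shown that $\tau_l\ge0.4\,qw\ge w/5$. For $l\le n/2$, take $J=I$ and $t=rw/61$. Then $t\le aw$ and $t/b\le1/81$. The first inequality of \eqref{eq:ratio} gives $g(t)/g(b)\le81^{1-l}\,9^l\le1$, so Lemma~\ref{lem:sign} applies.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:raw}}

\begin{proof}
Let $w:=\rawweight(\pi,I)\le1$. We may assume that $l\ge2$ and $w>0$. Then $2q/3\le\pi_{\max}$, so $q\le\frac3{40}$ and $r\le q+\frac1n\le\frac1{12}$. Take $J=[a,b]=[4q/9,\,8r/3]$ and $t=0.4\,qrw$.

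Condition on $p_x=\pi_j$, where $\pi_j\in I$. The sum $Z:=\sum_zp_z$ has mean $1+\pi_j-\frac1N$ and variance at most $\sum_i\pi_i^2\le\frac1{20}$. Both $\pi_j$ and $\frac1N$ lie in $(0,\frac1{20}]$, so $\E[(Z-1)^2]\le\frac1{20}+\frac1{400}<\frac1{16}$. By Chebyshev's inequality, $|Z-1|\le\frac12$ with probability at least $\frac34$. On that event $D(x)\in[\frac23\pi_j,2\pi_j]\subseteq J$. Hence
\[
\mu(J)=\sum_{j=1}^N\E\bigl[D(x)\ind(D(x)\in J)\,\big|\,p_x=\pi_j\bigr]\ \ge\ \frac34\cdot\frac23\,w=\frac w2,
\]
and so $a\,\mu(J)\ge2qw/9\ge t$.

Since $b\le\frac29$, we have $\frac1{1-b}\le e^{b/(1-b)}\le e^{24r/7}\le31^r$. Also $t/b\le0.15q$ and $31\cdot0.15q\le\frac12$. As in \eqref{eq:ratio},
\[
\frac{g(t)}{g(b)}\ \le\ (0.15q)^{l-1}\,31^l\ \le\ \frac{145}{n-1}\cdot\frac{l-1}{2^{l-2}}\ \le\ 1.
\]
Lemma~\ref{lem:sign} gives $\tau_l\ge t$.
\end{proof}

\subsection*{Proof for Theorem~\ref{thm:impact}}

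\begin{proof}
Definition~\ref{def:mem} gives $\err^+_l(x)=\tau_l\sum_{k\ne y}\tilde\p[\tilde y=k|x]$. Since $0.4\,qr\ge r^2/5$, the three claims follow from Theorem~\ref{thm:main}, Corollary~\ref{cor:linear} and Theorem~\ref{thm:raw}, respectively.
\end{proof}

\section{Discussion}\label{app:discussion}

\paragraph{What the sign test saves.}
The published proof bounds the denominator of $\tau_l$ by the maximum $g(q)$. At the ends of $I$, however, $g$ is smaller than $g(q)$ by a factor exponential in $l$. That proof accordingly restricts the numerator to the short interval $[q,r]$, and must then get back from $[q,r]$ to $I$. The sign test compares $g$ on $I$ only with the much smaller value $g(t)$, so it can use all of $I$ at once.

\paragraph{The change of interval.}
In our notation, the published proof correctly obtains $\tau_l\ge qr\,\mu([q,r])$. It then invokes Feldman's lemma to assert
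\[
\mu([q,r])\ \ge\ 0.4\cdot\weight(\pi,I).
\]
This inequality is false under both readings of the weight. Take $l=2$, $N=n\ge20$ and the uniform prior. Every frequency equals $1/n$, before and after normalization, and $1/n$ lies in $I$ but below $q=1/(n-1)$. The left side is $0$ and the right side is $0.4$. Theorems~\ref{thm:main} and~\ref{thm:raw} show that the stated bound on $\tau_l$ is nevertheless true.

\end{document}
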